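# FEASIBLE ARCS WITHOUT FEASIBLE SURFACES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Hurwicz's extension of the Kuhn-Tucker theorem [15] to Banach spaces ([10], Theorem V.3.3.2) rests on a hypothesis which he calls *regularity*. Every direction allowed by the linearized constraints must be tangent to an arc of feasible points, and this arc must be differentiable along its whole length. In the classical theory of equality constraints such arcs come from the implicit function theorem. That theorem gives more: any $n$ directions are realized at once by a feasible family with $n$ parameters. In a Banach space, however, it requires the kernel of the derivative to be complemented. We determine how much survives without this requirement.

Let the constraints be $x\geqq0$, $g(x)\geqq0$, where $g$ maps one Banach space into another and the orderings are given by closed convex cones. Suppose that $g$ is continuously differentiable and satisfies Robinson's condition at the feasible point considered. (For equality constraints this condition says that the derivative is surjective.) We prove the following.

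1. *One parameter is always available.* The function $g$ is regular in Hurwicz's sense, and the arcs can be taken continuously differentiable (Theorem III.1).

2. *Two parameters may be unavailable everywhere.* There is a continuously differentiable $g:\ell_1\to c_0$ whose derivative at every point is surjective with infinite-dimensional kernel, yet every differentiable family of solutions of $g(x)=0$ has a derivative of rank at most one. Every Lipschitz image of a plane set in the (non-empty) solution set has area zero. There is also such an example in reflexive spaces (Theorem V.1).

3. *The dividing line is Dini's condition.* A concave modulus of continuity $\omega$ for $g'$ guarantees feasible families with two parameters if and only if $\int_0^1\omega(t)\,dt/t<\infty$. In that case it guarantees them with any finite number of parameters (Theorem V.2).

The example is our main result. It shows that the one-parameter form of Hurwicz's condition cannot be strengthened to two parameters without excluding some continuously differentiable constraints with surjective derivative.

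Part II fixes the terminology and reduces the construction of feasible families to a single equation. Part III solves that equation for one parameter, and Part IV solves it under Dini's condition. Part V, which can be read immediately after II, contains the example and the lower bound on which it rests.

**I.2.** In economic terms, $x$ is a vector of activity levels and the feasible set is a technology. To obtain marginal conditions it is enough to vary a plan in one direction at a time. Comparative statics asks for more, namely a plan $x(p)$ depending differentiably on several prices at once.

In the technology of Part V, every substitution allowed by the linearized constraints can be carried out smoothly. But if a feasible plan $x(p)$ is differentiable on an open subset of $R^n$, then $x'(p)$ has rank at most one, whatever objective led to its choice. The activity levels may be required to be non-negative. The obstruction is not visible in any finite set of the equations, since each such set defines a $C^\infty$ manifold.

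**I.3.** We now describe the earlier work.

Lyusternik [17], for equations, and Robinson [20], for cone constraints, produce feasible points of the form $\bar x+t\xi+o(t)$. This suffices for a multiplier rule (see also Zowe and Kurcyusz [22]), and we claim no new multiplier rule. Selection theorems of the Bartle-Graves type [2], [6] make solutions depend continuously on parameters, with control at the base point. These results do not give differentiability for $t>0$, which Hurwicz's definition demands. The infinite-dimensional rank theorems used in programming [3], [5] work with complemented kernels. We know of no earlier treatment of statements 1–3.

Several ideas in the proofs are borrowed.

1. The obstruction in two variables goes back to Kislyakov [13], who used Sobolev's inequality to distinguish $C^1$ of the square from spaces of continuous functions. Naor and Schechtman [18] used it to show that the planar transportation norm does not embed in $L_1$. A sharp logarithmic bound for that problem, by means of random measures on dyadic cubes, is given by Gartland, Ostrovskii, Rabani, and Young [8]. Our Lemma V.2 belongs to this line of argument, in dual form. We need it for a general modulus, and for solutions defined only on a set of positive area.

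2. Lemma V.1 is a form of a known embedding of a Sobolev space into a Besov space (cf. Kolyada [14]). We include its short proof.

3. Feasible arcs cannot be obtained from Peano's existence theorem, which is false in infinite dimensions [9]. We use locally Lipschitz approximations, as do Lasota and Yorke [16], and add a damping term which makes the successive approximations converge together with their derivatives.

## II. Notation, Terminology, and a Reduction

**II.1.** Throughout, $\mathscr X$ and $\mathscr Z$ are real Banach spaces, ordered by closed convex cones $P_x$ and $P_z$. Either cone may be the whole space or $\{0\}$. The function $g:\mathscr X\to\mathscr Z$ is of class $C^1$, i.e., its Fréchet derivative $g'$ is continuous in the operator norm. The *feasible set* is

$$M=\{x: x\geqq0,\ g(x)\geqq0\}.$$

The space $R^n$ carries the maximum norm $|s|$, and a product of two normed spaces carries the maximum of the two norms. We write $r_k=2^{-k}$.

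**II.2.** A vector $\xi$ is a *linearized direction* at $\bar x\in M$ if $\bar x+\xi\geqq0$ and $g(\bar x)+g'(\bar x)\xi\geqq0$.

*Definition.* The function $g$ is *$n$-regular* at $\bar x$ if, for any linearized directions $\xi_1,\dots,\xi_n$, there exist a number $\tau>0$ and a map $\Psi:[0,1]^n\to M$, Fréchet differentiable at every point relative to the cube, such that

$$\Psi(0)=\bar x,\qquad \tau\,\partial_i\Psi(0)=\xi_i\quad(i=1,\dots,n).\tag{1}$$

For $n=1$ this is the regularity of [10], V.3.3.2.

*Robinson's condition* at $\bar x$ is

$$0\in\operatorname{int}\{g(\bar x)+g'(\bar x)(x-\bar x)-z:\ x\geqq0,\ z\geqq0\}.\tag{R}$$

**II.3.** A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. We say that $g$ is of class $C^{1,\omega}$ if, for some constant $L$,

$$\|g'(x)-g'(y)\|\le L\,\omega(\|x-y\|)\qquad\text{for all }x,y.$$

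*Dini's condition* is $\int_0^1\omega(t)\,dt/t<\infty$, or equivalently $\sum_k\omega(r_k)<\infty$. For instance, a modulus equal to $(\log 1/t)^{-a}$ near $0$ satisfies it exactly when $a>1$.

**II.4.** Assume (R). In $\mathscr W=\mathscr X\times\mathscr Z$ put

$$V=\{(\xi,\zeta):\bar x+\xi\geqq0,\ g(\bar x)+\zeta\geqq0\},\qquad D=\{w\in V:\|w\|\le1\}.$$

Both sets are closed and convex and contain $0$. In particular, if $c_j\in t_jD$ with $t_j\ge0$ and $\sum t_j\le t$, then $\sum c_j\in tD$.

The Robinson-Ursescu theorem [19], [21] says that if a bounded linear map between Banach spaces takes a closed convex set containing $0$ onto a neighborhood of $0$, then it does the same to the part of that set in the unit ball. Hence, for a suitable $\rho>0$, the operator

$$A(\xi,\zeta)=\rho^{-1}[g'(\bar x)\xi-\zeta]$$

has the following property:

$$\text{every } z\in\mathscr Z \text{ equals } Ac \text{ for some } c\in\|z\|D.\tag{2}$$

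Put $N(\xi,\zeta)=\rho^{-1}[g(\bar x)+g'(\bar x)\xi-g(\bar x+\xi)]$. Given linearized directions $\xi_1,\dots,\xi_n$, let $w_i=(\xi_i,g'(\bar x)\xi_i)$, so that $w_i\in V$ and $Aw_i=0$. For $0<\delta\le1/(n+1)$ define

$$H(s,u)=\delta^{-1}N\Big(\delta\big(\textstyle\sum_i s_iw_i+u\big)\Big),\qquad (s,u)\in R^n\times\mathscr W.$$

Then $H$ is $C^1$, $H(0)=0$, and $H'(0)=0$. Moreover, $H'\to0$ uniformly on bounded sets as $\delta\to0$. If $g$ is $C^{1,\omega}$, then

$$\|H'(y)-H'(\tilde y)\|\le L_1\,\omega(\delta\|y-\tilde y\|),\tag{3}$$

with $L_1>0$ independent of $\delta$.

LEMMA II.1. *Suppose that, for some such $\delta$, there is a $C^1$ map $u:[0,1]^n\to D$ with*

$$u(0)=0,\qquad u'(0)=0,\qquad Au(s)=H(s,u(s)).\tag{4}$$

*Then there is a $C^1$ map $\Psi:[0,1]^n\to M$ satisfying* (1).

PROOF. The point $w(s)=(\xi(s),\zeta(s))=\delta(\sum s_iw_i+u(s))$ lies in $V$ by convexity, and $Aw(s)=N(w(s))$. This equation says that $g(\bar x+\xi(s))=g(\bar x)+\zeta(s)$. Thus $\Psi(s)=\bar x+\xi(s)$ is feasible, and (1) holds with $\tau=1/\delta$.

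**II.5.** Part V uses four standard facts. In them $C$ denotes an absolute constant.

(a) Let $\operatorname{Per}(S;Q)$ be the perimeter of a measurable set $S$ in the interior of a square $Q$. Then

$$\min\{\operatorname{area}(Q\cap S),\operatorname{area}(Q\setminus S)\}\le C\operatorname{Per}(S;Q)^2 .$$

For a real Lipschitz function $u$ we have $\int_Q\|\nabla u\|_2=\int_R\operatorname{Per}(\{u>t\};Q)\,dt$. ([1], Chapter 3.)

(b) An $L$-Lipschitz map from a subset of $R^2$ into a Banach space has a $CL$-Lipschitz extension to $R^2$. ([11].)

(c) If $\varphi:R^2\to R^2$ is Lipschitz, the set where $\varphi'$ exists and is invertible is covered by countably many Borel sets on each of which $\varphi$ is bi-Lipschitz. ([7], 3.2.2.)

(d) A Lipschitz map $\Phi$ from $R^2$ into $\ell_1$, or into a reflexive space, is differentiable almost everywhere ([4], Chapters 5 and 6). If $\Phi'$ has rank at most one almost everywhere on a measurable set $E$, then $\Phi(E)$ has two-dimensional Hausdorff measure $\mathscr H^2(\Phi(E))=0$. (This is a case of the area formula of [12].)

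## III. Feasible Arcs

**III.1.** THEOREM III.1.

A. *Let $g$ be of class $C^1$, and let* (R) *hold at $\bar x\in M$.*

B. *Then $g$ is $1$-regular at $\bar x$, and the arcs $\Psi$ can be taken of class $C^1$.*

The proof occupies III.2–III.5.

**III.2.** LEMMA III.1. *Let $\lambda$ be a positive $\frac14$-Lipschitz function on an interval with left end-point $0$. Let $p$ be a $C^1$ function with values in a Banach space such that $p(0)=0$ and $p'=-p/\lambda+e$, where $\|e\|\le a$. Then $\|p\|\le\frac43a\lambda$.*

PROOF. With $G(t)=\exp\int_0^t\lambda^{-1}$ we have

$$p(t)=G(t)^{-1}\int_0^tG\,e.\tag{1}$$

Since $(\lambda G)'=(\lambda'+1)G\ge\frac34G$ almost everywhere, $\int_0^tG\le\frac43\lambda(t)G(t)$. The assertion follows.

**III.3.** Take $n=1$ in II.4. Let $\varepsilon=1/500$, and choose $\delta$ so that $\|H'(y)\|\le\varepsilon$ for $\|y\|\le3$. Put

$$F(t,u)=Au-H(t,u),$$

and write $F_u=A-H_u$ for its partial derivative in $u$. For $\|y\|\le3$,

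$$\text{every } z\in\mathscr Z \text{ equals } F_u(y)c \text{ for some } c\in2\|z\|D.\tag{2}$$

Indeed, by II (2) we can solve successively $Ac_0=z$ and $Ac_{j+1}=H_u(y)c_j$ with $c_j\in\varepsilon^j\|z\|D$. We then take $c=\sum c_j$.

Since $H'$ need not be uniformly continuous, we measure its continuity point by point. For $\eta>0$, let $4\sigma_\eta(y)$ be the supremum of those $r\in(0,1]$ for which any two values of $H'$ on the open ball of radius $r$ about $y$ differ by at most $\eta$. Then $0<\sigma_\eta\le\frac14$. The function $\sigma_\eta$ is $\frac14$-Lipschitz in $y$ and non-decreasing in $\eta$.

Call a $C^1$ map $u:[0,1]\to\mathscr W$ an *$\eta$-solution* if $u(0)=u'(0)=0$ and its residual $R(t)=F(t,u(t))$ satisfies

$$\|R'(t)\|\le\eta,\qquad\|R(t)\|\le\eta\,\sigma_\eta(t,u(t)).$$

The map $u=0$ is a $4\varepsilon$-solution, because $\sigma_{4\varepsilon}(t,0)=\frac14$.

**III.4.** LEMMA III.2. *Let $0<\eta\le4\varepsilon$, and let $u$ be an $\eta$-solution with $\|u'\|\le\frac12$. Then there is a $C^1$ map $v:[0,1]\to10\eta D$ with $\|v'\|\le30\eta$ such that $u+v$ is an $(\eta/2)$-solution.*

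PROOF. For $(t,v)\in[0,1]\times\mathscr W$ write

$$y=(t,u(t)+v),\qquad\sigma=\sigma_\eta(t,u(t)),\qquad\tilde\sigma=\sigma_{\eta/2}(y).$$

Consider the relatively open set

$$\Omega=\{(t,v):\ \|v\|<20\eta\sigma,\ \ \|F(y)\|<\tfrac14\eta\tilde\sigma\},$$

which contains $(0,0)$. On $\Omega$ we have $\|v\|<\sigma$, $\|y\|\le1$, and $\tilde\sigma\le\sigma_\eta(y)\le2\sigma$. Define on $\Omega$ the continuous function

$$b(t,v)=F'(y)\big(1,\ u'(t)-v/\sigma\big)+F(y)/\tilde\sigma .$$

By the definition of $\sigma$,

$$\|F'(y)(1,u'(t))\|\le\|R'(t)\|+\eta\le2\eta.$$

Also $Av=F(y)-R(t)+H(y)-H(t,u(t))$, so that

$$\|F_u(y)v\|\le\|F(y)\|+\|R(t)\|+2\varepsilon\|v\|\le(\tfrac12+1+40\varepsilon)\eta\sigma\le2\eta\sigma.$$

Hence $\|b\|\le5\eta$.

By (2), each point of $\Omega$ admits a $c\in10\eta D$ with $b+F_u(y)c=0$. The same $c$ satisfies

$$\|b+F_u(y)c\|<\eta/8\tag{3}$$

on a neighborhood of that point. At $(0,0)$ we have $b=0$ and choose $c=0$; we delete $(0,0)$ from the neighborhoods of all the other points. A locally finite, locally Lipschitz partition of unity now gives a locally Lipschitz function $c:\Omega\to10\eta D$ which satisfies (3) everywhere and has $c(0,0)=0$.

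Let $v(t)$ be the maximal solution in $\Omega$ of

$$v'=-v/\sigma+c(t,v),\qquad v(0)=0.$$

Then $v'(0)=0$ and $\|v'\|\le30\eta$. Thus $\|u'+v'\|\le1$, and along the solution both $\sigma$ and $\tilde\sigma$ are $\frac14$-Lipschitz in $t$. The new residual $\tilde R(t)=F(t,u(t)+v(t))$ vanishes at $0$ and satisfies

$$\tilde R'=-\tilde R/\tilde\sigma+\big(b+F_u(y)c\big).$$

Lemma III.1, applied to $v$ and to $\tilde R$, gives

$$\|v\|\le\tfrac{40}3\eta\sigma,\qquad\|\tilde R\|\le\tfrac16\eta\tilde\sigma.\tag{4}$$

Being Lipschitz, $v$ has a limit at the right end of its interval of existence. By (4) the limit point lies in $\Omega$. The solution therefore exists on all of $[0,1]$.

By (3) and (4), $\|\tilde R'\|\le\eta/6+\eta/8<\eta/2$, so $u+v$ is an $(\eta/2)$-solution. Finally, (1) expresses $v(t)$ as an integral of elements of $10\eta D$ against a non-negative weight of total mass at most $1$. Hence $v(t)\in10\eta D$.

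**III.5.** PROOF OF THEOREM III.1. Start from $u=0$ and apply Lemma III.2 with $\eta=4\varepsilon,2\varepsilon,\varepsilon,\dots$. The norms of the derivatives of the corrections add up to at most $240\varepsilon<\frac12$, so the Lemma applies at every stage. The approximations converge in $C^1$ to a map with values in $80\varepsilon D\subseteq D$. Their residuals tend to $0$, so the limit satisfies II (4). Lemma II.1 completes the proof.

**III.6.** Theorem V.3.3.2 of [10] has a second hypothesis on the constraints, that a certain cone $W_T^*$ be regularly convex (weak\* closed and convex). This follows from (R) by a familiar argument (cf. [22]), which we give for completeness.

COROLLARY III.1. *For $g$ of class $C^1$, condition* (R) *implies both the regularity and the regular convexity assumed in Theorem V.3.3.2 of* [10].

PROOF. Regularity is Theorem III.1. Put $U=g'(\bar x)$, $a=U\bar x-g(\bar x)$, and $T(t,x)=(Ux-ta,(t,x))$. The cone $W_T^*$ is the image under $T^*$ of the non-negative functionals. By Theorem III.2 of [10], it suffices to show that it contains each continuous linear $w^*$ which is non-negative wherever $T\geqq0$. Define

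$$p(z)=\inf\{w^*(t,x):\ t\ge0,\ x\geqq0,\ Ux-ta\geqq z\}.$$

Taking $t=1$ and using II (2), we see that $p$ is bounded above near $0$. It is sublinear with $p(0)=0$, hence finite. The Hahn-Banach theorem gives a continuous linear $z^*\le p$. Then $z^*\geqq0$, and $w^*(t,x)-z^*(Ux-ta)\ge0$ for $t\ge0$, $x\geqq0$. Thus $w^*\in W_T^*$.

## IV. Feasible Families under Dini's Condition

**IV.1.** THEOREM IV.1.

A. *Let the modulus $\omega$ satisfy Dini's condition, let $g$ be of class $C^{1,\omega}$, and let* (R) *hold at $\bar x\in M$.*

B. *Then $g$ is $n$-regular at $\bar x$ for every $n$, and the maps $\Psi$ can be taken of class $C^1$.*

We shall solve II (4) by one correction at each scale $r_k$. In this Part the constants $C$ depend only on $n$.

**IV.2.** Let $\beta$ be the centered cubic B-spline, i.e., the fourfold convolution of the indicator of $[-\frac12,\frac12]$. It is non-negative, of class $C^2$, and supported in $[-2,2]$. Its integer translates sum to $1$, and

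$$\beta(t)=\tfrac18\big[\beta(2t+2)+4\beta(2t+1)+6\beta(2t)+4\beta(2t-1)+\beta(2t-2)\big].$$

For an integer vector $q$ put $\varphi_{k,q}(s)=\prod_i\beta(2^ks_i-q_i)$. Then $\varphi_{k-1,p}=\sum_qm_{qp}\varphi_{k,q}$, where $m_{qp}\ge0$ and

$$m_{qp}=0\ \text{ unless }|2p-q|\le2,\qquad\sum_pm_{qp}=1,\qquad\sum_pm_{qp}\,2p=q.\tag{1}$$

Let $\chi(q)=1$ for $|q|\ge3$ and $\chi(q)=0$ otherwise. For $f:R^n\to\mathscr Z$ define

$$S_kf=\sum_q\chi(q)f(r_kq)\,\varphi_{k,q}.$$

The factor $\chi$ will keep the corrections away from the origin.

**IV.3.** PROOF OF THEOREM IV.1. Let $\mu(t)=L_1\omega(\delta t)$ be the modulus in II (3), and put $\varepsilon=\sum_{k\ge0}\mu(r_k)$. By Dini's condition and dominated convergence, $\varepsilon\to0$ as $\delta\to0$. Since $H'(0)=0$, we have $\|H'(y)\|\le2\varepsilon$ for $\|y\|\le2$.

*Construction.* We define $C^2$ maps $u_k:R^n\to\mathscr W$, starting from $u_0=0$, and write $f_k(s)=H(s,u_k(s))$. At stage $k\ge1$ we use only the finitely many $q$ with $|r_kq|\le1+2r_k$. The other $\varphi_{k,q}$ vanish on $[0,1]^n$. For these $q$ put

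$$z_q=\chi(q)f_{k-1}(r_kq)-\sum_pm_{qp}\,\chi(p)f_{k-2}(2r_kp),\tag{2}$$

omitting the sum when $k=1$. Choose $c_q\in\|z_q\|D$ with $Ac_q=z_q$, and let

$$v_k=\sum_qc_q\varphi_{k,q},\qquad u_k=u_{k-1}+v_k,\qquad a_k=r_k^{-1}\max_q\|z_q\|.$$

The sums telescope, so that

$$Au_k=S_kf_{k-1}\quad\text{on }[0,1]^n.\tag{3}$$

On all of $R^n$ we have

$$v_k(s)\in a_kr_kD,\qquad\|v_k'\|\le Ca_k,\qquad\|v_k''\|\le Ca_k/r_k.\tag{4}$$

By (1), $z_q=0$ for $|q|\le2$. Thus each $u_k$ vanishes near $0$, and consequently $f_k(0)=0$ and $f_k'(0)=0$.

*Estimate.* Suppose that $\|u_j\|\le1$ and $\|u_j'\|\le1$ for all $j<k$. We claim that

$$a_k\le C\mu(r_k)+C\varepsilon\sum_{1\le j<k}2^{j-k}a_j.\tag{5}$$

All the points occurring in (2) lie in the cube $|s|\le2$. For $k=1$, (5) follows from the bound $\|f_0\|\le2\mu(2)\le8\mu(r_1)$ on that cube.

For $k\ge2$ put $f=f_{k-2}$. Let $\theta$ be the supremum of $\|f'(s)-f'(\tilde s)\|$ over points of that cube with $|s-\tilde s|\le4r_k$. The chain rule and (4) give

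$$\theta\le\mu(4r_k)+C\varepsilon\sum_{1\le j\le k-2}a_j\,r_k/r_j.$$

Replacing $f_{k-1}$ by $f$ in (2) changes $z_q$ by at most $2\varepsilon a_{k-1}r_{k-1}$. The values suppressed by $\chi$ are taken at points with $|s|\le4r_k$, where $\|f\|\le4r_k\theta$. Hence replacing $\chi$ by $1$ changes the result by at most $8r_k\theta$. What remains is

$$f(r_kq)-\sum_pm_{qp}f(2r_kp).$$

By (1), the constant and linear terms of the expansion of $f$ at $r_kq$ cancel in this expression, so its norm is at most $2r_k\theta$. This proves (5).

*Convergence.* Summing (5) over the stages up to $k$ gives

$$\sum_{j\le k}a_j\le C\varepsilon+C\varepsilon\sum_{j\le k}a_j.$$

If $\varepsilon$ is small enough, depending only on $n$, it follows that $\sum_{j\le k}a_j\le2C\varepsilon$. By (4) we then have $u_k(s)\in D$ and $\|u_k'\|\le1$, and the induction continues.

Thus $\sum a_k<\infty$, and $u_k$ converges in $C^1$ to a map $u$ with values in $D$ and with $u(0)=0$, $u'(0)=0$. The $f_k$ vanish at $0$ and are uniformly Lipschitz on $|s|\le2$, so $S_kf_{k-1}-f_{k-1}\to0$ uniformly on $[0,1]^n$. Passing to the limit in (3) gives II (4), and Lemma II.1 applies.

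## V. A Feasible Set Containing No Surface

**V.1.** *An inequality in two variables.* Let $I=[0,1]^2$, and let $\mathscr D_k$ be the family of its $4^k$ closed dyadic squares of side $r_k$. Fix a $C^\infty$ function $\psi$, compactly supported in the interior of $I$, with $\int\psi=0$ and $\int\psi^2=1$. In this Part the constants $C$ depend only on $\psi$.

For $Q\in\mathscr D_k$ with lower left corner $s_Q$, and an integrable real function $u$, put

$$\psi_Q(s)=\psi\big((s-s_Q)/r_k\big),\qquad[u]_Q=r_k^{-1}\int u\,\psi_Q.$$

LEMMA V.1. *For every real Lipschitz function $u$ on $I$,*

$$\sum_{k\ge0}\Big(\sum_{Q\in\mathscr D_k}[u]_Q^2\Big)^{1/2}\le C\int_I\|\nabla u\|_2.$$

PROOF. Consider first a set $S$ with $p=\operatorname{Per}(S;I)<\infty$. For $Q\in\mathscr D_k$ let $p_Q=\operatorname{Per}(S;Q)$, and let $m_Q$ be the smaller of the areas of $Q\cap S$ and $Q\setminus S$. Then $\sum_Qp_Q\le p$ and $m_Q\le r_k^2$. By II.5(a), $m_Q\le Cp_Q^2$.

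Since $\psi$ has mean zero, $|[1_S]_Q|\le Cm_Q/r_k$. Hence $[1_S]_Q^2\le Cr_kp_Q$ and $|[1_S]_Q|\le Cp_Q^2/r_k$, and therefore

$$\Big(\sum_{Q\in\mathscr D_k}[1_S]_Q^2\Big)^{1/2}\le C\min\{(r_kp)^{1/2},\ p^2/r_k\}.$$

Use the first bound for $r_k\le p$ and the second for $r_k>p$. The sum over $k$ is then at most $Cp$.

For Lipschitz $u$ we have $[u]_Q=\int[1_{\{u>t\}}]_Q\,dt$. Minkowski's inequality and the second formula of II.5(a) give the result.

**V.2.** *The lower bound.* Let $\omega$ be a modulus, normalized by $\omega(1)=1$. For an integer $K\ge0$, let $\mathscr Z_K$ be the finite-dimensional space, with the maximum norm, whose coordinates are indexed by the pairs $(k,\alpha)$. Here $0\le k\le K$, and $\alpha=(\alpha_Q)_{Q\in\mathscr D_k}$ is a choice of signs $\pm1$. Define $\gamma_K:I\to\mathscr Z_K$ by

$$\gamma_K(s)_{k,\alpha}=r_k\,\omega(r_k)\sum_{Q\in\mathscr D_k}\alpha_Q\psi_Q(s),$$

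and extend it to $R^2$ with period $1$ in each variable.

The map $\gamma_K$ is $C^\infty$ and vanishes at $0$. The $(k,\alpha)$ coordinate has first derivatives bounded by $C\omega(r_k)$ and second derivatives bounded by $C\omega(r_k)/r_k$. Since $\omega(r)\min(1,t/r)\le\omega(t)$, we obtain, uniformly in $K$,

$$\|\gamma_K\|\le C,\qquad\|\gamma_K'\|\le C,\qquad\|\gamma_K'(s)-\gamma_K'(\tilde s)\|\le C\omega(|s-\tilde s|).\tag{1}$$

The next Lemma bounds from below the Lipschitz constant of any $\ell_1$-valued solution of a linear system with right-hand side $\gamma_K$.

LEMMA V.2. *Let $J:\ell_1\to\mathscr Z_K$ be linear with $\|J\|\le1$. Let $E\subseteq I$ be compact, and let $\Gamma:E\to\ell_1$ be an $L$-Lipschitz map with $J\Gamma=\gamma_K$ on $E$. Then*

$$\operatorname{area}(E)\sum_{k=0}^K\omega(r_k)\le C(L+1).$$

PROOF. We may assume that $E$ is non-empty. Extend $\Gamma$ to $R^2$ by II.5(b). Let $\mathscr E_k$ consist of the squares of $\mathscr D_k$ which meet $E$. For continuous $f:I\to\mathscr Z_K$ define

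$$\Lambda(f)=\sum_{k=0}^K\operatorname{Av}_\alpha\sum_{Q\in\mathscr E_k}\alpha_Q\,[f_{k,\alpha}]_Q,$$

where $\operatorname{Av}_\alpha$ is the average over all choices of signs on $\mathscr D_k$. We estimate this linear functional at $\gamma_K$, at $J\Gamma$, and at their difference.

First, $[(\gamma_K)_{k,\alpha}]_Q=\alpha_Q\,\omega(r_k)\,r_k^2$, and the squares of $\mathscr E_k$ cover $E$. Hence

$$\Lambda(\gamma_K)\ge\operatorname{area}(E)\sum_{k=0}^K\omega(r_k).\tag{2}$$

Second, let $u_i$ be the coordinates of $\Gamma$ and $e_i$ the unit vectors of $\ell_1$. Almost everywhere all the $u_i$ are differentiable, and Fatou's lemma applied to difference quotients gives $\sum_i|\partial_ju_i|\le CL$ for $j=1,2$. The coordinates of $Je_i$ are at most $1$ in absolute value. By the Cauchy-Schwarz inequality and the orthogonality of the signs,

$$|\Lambda(u_i\,Je_i)|\le\sum_k\operatorname{Av}_\alpha\Big|\sum_{Q\in\mathscr E_k}\alpha_Q[u_i]_Q\Big|\le\sum_k\Big(\sum_{Q\in\mathscr D_k}[u_i]_Q^2\Big)^{1/2}.$$

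By dominated convergence, $\Lambda(J\Gamma)=\sum_i\Lambda(u_i\,Je_i)$. Lemma V.1 therefore yields

$$|\Lambda(J\Gamma)|\le C\sum_i\int_I\|\nabla u_i\|_2\le CL.\tag{3}$$

Third, $\gamma_K-J\Gamma$ is $C(L+1)$-Lipschitz and vanishes on $E$. Its norm at $s$ is thus at most $C(L+1)d(s)$, where $d(s)$ is the distance from $s$ to $E$. On a square of $\mathscr E_k$ we have $d\le r_k$. Hence

$$|\Lambda(\gamma_K-J\Gamma)|\le C(L+1)\int_I\ \sum_{k:\,r_k\ge d(s)}\frac{d(s)}{r_k}\ ds\le C(L+1),\tag{4}$$

because the inner sum is at most $2$. The Lemma follows from (2), (3), and (4).

**V.3.** *The example.* We now impose the systems of Lemma V.2 on every pair of coordinates of the unknown.

THEOREM V.1.

A. *Let $\omega$ be a modulus which does not satisfy Dini's condition.*

B. *Then there is a map $g$ of class $C^{1,\omega}$ from $\mathscr X=\ell_1$ to $\mathscr Z=c_0$, with $g(0)=0$, such that the following hold when $P_z=\{0\}$ and $P_x$ is either $\mathscr X$ or the cone of vectors with non-negative coordinates.*

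(i) *At every point of $\mathscr X$ the derivative of $g$ is surjective and has an infinite-dimensional kernel. At every point of $M$ condition* (R) *holds, and the linearized directions span an infinite-dimensional space.*

(ii) *For every $E\subseteq R^2$ and every Lipschitz map $\Phi:E\to M$, we have $\mathscr H^2(\Phi(E))=0$.*

(iii) *If $\Psi:[0,1]^n\to M$ is differentiable at every point, then $\Psi'$ has rank at most one at every point.*

*In particular, $g$ is $1$-regular at every point of $M$ and $2$-regular at none.*

C. *The same holds with $\ell_1$ and $c_0$ replaced by suitable separable reflexive sequence spaces.*

PROOF. We may assume $\omega(1)=1$. For $m\ge1$ choose $K_m$ with

$$\sum_{k=0}^{K_m}\omega(r_k)\ge4^m.\tag{5}$$

*The spaces.* For assertion B, let $\mathscr Z$ be the $c_0$-sum of the spaces $\mathscr Z_{K_m}$, which is $c_0$. Let $B:\ell_1\to\mathscr Z$ send the unit vectors to a sequence which is dense in the unit ball and contains $0$ infinitely often.

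For assertion C, let $\mathscr X_m$ be the finite-dimensional $\ell_1$-space with one unit vector for each vertex of the unit cube of $\mathscr Z_{K_m}$, and map each unit vector to its vertex. Let $\mathscr X$ and $\mathscr Z$ be the $\ell_2$-sums of the $\mathscr X_m$ and of the $\mathscr Z_{K_m}$, and let $B$ be the direct sum of these maps. Both spaces are separable and reflexive.

In either case the coordinates $x_1,x_2,\dots$ of $x\in\mathscr X$ satisfy $|x_i|\le\|x\|$, and $B$ has three properties.

(B1) Every $z$ equals $Bx$ for some $x$ with non-negative coordinates and $\|x\|\le2\|z\|$. In the first case this follows by approximating repeatedly, halving the error each time. In the second case it holds because a cube is the convex hull of its vertices.

(B2) The kernel of $B$ contains a sequence of non-negative vectors of norm $1$ at mutual distances at least $1$. In the first case take the unit vectors sent to $0$. In the second take, in each block, the midpoint of the unit vectors belonging to two opposite vertices.

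(B3) The $m$-th component of $B$ has the form $J_mR_m$, where $R_m:\mathscr X\to\ell_1$ and $J_m:\ell_1\to\mathscr Z_{K_m}$ have norm at most $1$. Here $R_m$ is the identity in the first case and the projection on $\mathscr X_m$ in the second.

*The constraint.* List the pairs $i<j$ as $(i_m,j_m)$, each pair occurring infinitely often. Put

$$h(x)=\big(2^{-m}\gamma_{K_m}(x_{i_m},x_{j_m})\big)_{m\ge1},\qquad g(x)=Bx-\kappa h(x).$$

By (1), $h$ is a $C^{1,\omega}$ map into $\mathscr Z$ with bounded derivative, and $h(0)=0$. Fix $\kappa>0$ so that $\|\kappa h'\|\le1/10$.

*Proof of* (i). Given $x$ and $z$, use (B1) to solve successively $By_0=z$ and $By_{l+1}=\kappa h'(x)y_l$. The sum $y=\sum y_l$ has non-negative coordinates, and

$$g'(x)y=z,\qquad\|y\|\le\tfrac52\|z\|.$$

This gives surjectivity, and also (R) for either choice of $P_x$.

Apply this with $z=-g'(x)e$, where $e$ runs through the sequence in (B2). Then $\|z\|\le1/10$ and $\|y\|\le1/4$. The vectors $e+y$ form a bounded sequence in the kernel of $g'(x)$, at mutual distances at least $1/2$. They therefore span an infinite-dimensional space. Having non-negative coordinates, they are linearized directions when $x\in M$.

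*Proof of* (ii). Extend $\Phi$ to a Lipschitz map of $R^2$ into $\mathscr X$. Since $M$ is closed, we may suppose that $E$ is closed. Fix $i<j$, and let $\varphi=(\Phi_i,\Phi_j)$.

Suppose that $\det\varphi'\ne0$ on a subset of $E$ of positive area. By II.5(c), $\varphi$ is bi-Lipschitz on a compact set $E_1\subseteq E$ of positive area. The compact set $E_2=\varphi(E_1)$ then has positive area. After shrinking $E_1$, we may assume that $E_2$ lies in an integer translate of $I$.

The map $\Gamma=\Phi\circ(\varphi|_{E_1})^{-1}$ takes $E_2$ into $M$. It is Lipschitz, say with constant $L$, and $(\Gamma_i(s),\Gamma_j(s))=s$. For every $m$ with $(i_m,j_m)=(i,j)$, the $m$-th component of the equation $g(\Gamma(s))=0$ reads

$$J_m\big(2^m\kappa^{-1}R_m\Gamma(s)\big)=\gamma_{K_m}(s),\qquad s\in E_2.$$

Lemma V.2, the periodicity of $\gamma_{K_m}$, and (5) give

$$4^m\operatorname{area}(E_2)\le C(2^m\kappa^{-1}L+1).$$

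This holds for infinitely many $m$, which is impossible.

Thus, almost everywhere on $E$, all the $2\times2$ minors of $\Phi'$ vanish, and $\Phi'$ has rank at most one. Assertion (ii) follows from II.5(d).

*Proof of* (iii). If $\Psi'(s_0)$ has rank at least two, then two of the partial derivatives at $s_0$ are independent. Freezing the other variables, we may assume $n=2$. For $l=1,2,\dots$ let

$$E_l=\{s\in I:\ \|\Psi(\tilde s)-\Psi(s)\|\le l\,|\tilde s-s|\ \text{ for all }\tilde s\in I\}.$$

These sets cover $I$, because $\Psi$ is bounded and everywhere differentiable. On each of them $\Psi$ is Lipschitz. By (ii), $\mathscr H^2(\Psi(I))=0$. Hence $\varphi(I)$ has area zero for every pair of coordinates $\varphi=(\Psi_i,\Psi_j)$.

Choose the pair so that $\varphi'(s_0)$ is invertible. As $t\downarrow0$, the continuous maps

$$\varphi_t(s)=s_0+t^{-1}\varphi'(s_0)^{-1}\big[\varphi(s_0+t(s-s_0))-\varphi(s_0)\big]$$

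converge to the identity uniformly on $I$. Fix $t$ with $|\varphi_t(s)-s|\le\frac14$ on $I$. For each $y\in[\frac14,\frac34]^2$, the map $s\mapsto y+s-\varphi_t(s)$ takes $I$ into itself, and by Brouwer's theorem it has a fixed point. Thus $\varphi_t(I)\supseteq[\frac14,\frac34]^2$, and $\varphi(I)$ has positive area. This contradiction proves (iii).

Finally, $1$-regularity follows from (i) and Theorem III.1. By (i) there are two independent linearized directions at each point of $M$, and by (iii) no differentiable feasible family realizes both.

**V.4.** Theorems IV.1 and V.1 together give the exact condition.

THEOREM V.2. *For a modulus $\omega$ the following are equivalent.*

(a) *$\int_0^1\omega(t)\,dt/t<\infty$.*

(b) *For all Banach spaces $\mathscr X,\mathscr Z$ and closed convex cones $P_x,P_z$, every $g$ of class $C^{1,\omega}$ is $n$-regular, for every $n$, at each feasible point where* (R) *holds.*

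(c) *Statement* (b) *holds for $n=2$, $\mathscr X=P_x=\ell_1$, $\mathscr Z=c_0$, and $P_z=\{0\}$.*

PROOF. Theorem IV.1 shows that (a) implies (b), and (c) is a special case of (b). If (a) fails, then (c) fails by Theorem V.1.
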